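\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\Hy{\mathcal H}
\newcommand\Lg{\mathcal L}
\newcommand\QA{\ensuremath{\mathrm{QPL}^{\forall}}}
\newcommand\bs{\,\big/\,}
\newcommand\reg[1]{\mathsf{#1}}
\newcommand\ph[1]{\smallskip\noindent\texttt{#1}}
\newcommand\qef{\hfill$\triangleleft$}

\title{The time exponent of quantified primal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gurevich and Blass proved that entailment in quantified primal logic, QPL,
is complete for exponential time, and complete for polynomial time under a
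bound on the number of quantifiers. We determine the degree of the polynomial.
Our model is the deterministic random access machine with words of logarithmic
length, and $n$ is the number of symbols in the input sentences.
For every fixed $k\ge1$, entailment with $k$ quantifiers is decidable in time
$O(n^{k+1})$ and requires time $\Omega(n^{k+1}/\log^4 n)$.
The lower bound rests on no unproved hypothesis.
The unrestricted problem is decidable in time $O(n^{n/4+3})$ but, for some
$\varepsilon>0$, not in time $O(n^{\varepsilon n})$.

The same bounds hold when QPL is strengthened with the full rule of universal
introduction. We also classify the sixteen logics obtained by restoring any of
the four intuitionistic rules that QPL weakens.
\end{abstract}

\noindent\texttt{Keywords}: primal logic, time complexity, unconditional lower bounds

\section{Introduction}

Primal logic gives up hypothetical reasoning and gets speed in return.
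Gurevich and Neeman \cite{GN} introduced it for access control and solved its
propositional entailment problem in linear time; see also \cite{CG}.
Gurevich and Blass \cite{GB} traced the primal rules to a uniform restriction of
intuitionistic natural deduction, which they call Flatting.
It weakens the four rules $\to$I, $\lor$E, $\forall$I, $\exists$E and leaves the
others alone. The outcome is quantified primal logic, QPL.

The main theorem of \cite{GB} says that QPL entailment is EXPTime complete, and
PTime complete for a bounded number of quantifiers.
The algorithm there runs in time $O(n^n)$, and with $k$ quantifiers its analysis
gives $O(n^{2k+4})$. The hardness result says nothing about the degree, since it
holds already for $k=0$, where linear time suffices.

What does a quantifier cost? We show that it costs one factor of $n$.
In the following statements the inputs are sentences with $n$ symbols in all,
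each name counts as one symbol, and time is measured on a deterministic random
access machine (RAM) with words of logarithmic length.
\begin{enumerate}
\item For fixed $k\ge0$, entailment with at most $k$ quantifiers is decidable in
time $O(n^{k+1})$. It is enough that no subformula, as written, has more than $k$
free variables (Theorem~\ref{t:upper}).
\item For fixed $k\ge1$, every algorithm for entailment with at most $k$
quantifiers takes time $\Omega(n^{k+1}/\log^4n)$ in the worst case
(Theorem~\ref{t:lower}). The problem is complete for time $n^{k+1}$, up to
polylogarithmic factors (Corollary~\ref{c:complete}).
\item The unrestricted problem is decidable in time $O(n^{n/4+3})$ but, for some
$\varepsilon>0$, not in time $O(n^{\varepsilon n})$
(Theorems~\ref{t:upper} and~\ref{t:nn}).
\end{enumerate}
In particular, a single quantifier already rules out linear time.

The logic can be improved as well. In QPL, the sentence
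$\forall x(A(x)\land B(x))$ does not entail $\forall xA(x)$.
Primal logic with all the standard quantifier rules was studied by Podgaits
\cite{Pod}, and it is undecidable \cite[Theorem~C.3]{GB}.
That proof uses $\exists$E, and leaves the case of $\forall$I alone unsettled.
We show that (1)--(3) hold also for \QA, the extension of QPL with the full
rule $\forall$I. Restoring any second rule makes \QA\ undecidable.

Several earlier ideas enter the proofs.
Primal logic with implicitly universal variables was reduced to Datalog in
\cite{BlG,BCG}, and counting free variables rather than quantifiers is familiar
from query evaluation \cite{Vardi}.
Unconditional polynomial lower bounds, obtained by simulating machines and
diagonalizing, go back at least to Adachi, Iwata and Kasai \cite{AIK}.
Berkholz \cite{Ber} excluded time $O(n^{(k-3)/12})$ in this way for existential
$k$-pebble games, where the upper bound is $O(n^{2k})$.

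To match an upper bound on a RAM, one has to simulate random access with almost
no loss. Heath, Kolesnikov and Ostrovsky \cite{HKO} and Heath \cite{Heath}
discovered that circuits with cycles can do that.
We follow Heath's plan: keep the memory in a tree whose nodes are read only once,
and route the requests through a radix-sorting network as they arrive.
The overhead $\log^4$ is also his.
We give a complete proof because we need a very regular form of the simulation.
What we add is a description of the whole simulation by one sentence, with $k$
quantifiers, whose length is only the $(k+1)$st root of the size of the circuit.

The paper is arranged as follows. After the preliminaries of \S\ref{s:prelim},
we prove in \S\ref{s:local} a locality theorem for both logics, and in
\S\ref{s:upper} the upper bounds. The simulation occupies \S\ref{s:sim}, and the
lower bounds follow in \S\ref{s:lower}.
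Appendix~\ref{a:all} classifies all sixteen ways to restore some of the four rules.

\section{Preliminaries}\label{s:prelim}

\subsection{Formulas}

The syntax is that of \cite{GB}. Terms are variables and constants.
Formulas are built from $\top$, $\bot$ and atoms $R(t_1,\dots,t_j)$ by means of
$\land,\lor,\to,\forall,\exists$.
Formulas that differ in the names of bound variables are different.
The \emph{parameters} of a formula are its constants and free variables.
The notation $A(t)$ presupposes that $t$ is substitutable for $x$ in $A(x)$.
A quantification of $A$ over $x$ is \emph{vacuous} if $x$ is not free in $A$.

A \emph{literal subformula} is a subformula as written, with no substitution.
The \emph{width} of a set of sentences is the largest number of free variables in
one of its literal subformulas. It is at most the quantifier depth, and hence at
most the number of occurrences of quantifiers.

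\subsection{Calculi}

QPL has the axioms $\top$ and $A\to A$ and the rules
\begin{gather*}
\langle A,B\rangle\bs A\land B,\qquad A\land B\bs A,\qquad A\land B\bs B,\\
A\bs A\lor B,\qquad B\bs A\lor B,\qquad A\lor A\bs A,\\
B\bs A\to B,\qquad \langle A,A\to B\rangle\bs B,\qquad \bot\bs A,\\
\forall xA(x)\bs A(t),\qquad A(t)\bs\exists xA(x),
\end{gather*}
together with $A\bs\forall xA$ and $\exists xA\bs A$ for vacuous quantifications.
The logic \QA\ has in addition the full rule $\forall$I, namely
$A(t)\bs\forall xA(x)$, where $t$ is a parameter neither of the conclusion nor of
any hypothesis used to derive the premise.

The \emph{entailment problem} asks whether given hypotheses $\Hy$ entail a given
query $Q$, in symbols $\Hy\vdash Q$. The \emph{multi-entailment problem} asks this
for several queries at once. Hypotheses and queries are sentences, though
derivations may contain arbitrary formulas.
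For QPL, Remark~\ref{r:free} removes the restriction to sentences.

\subsection{Algorithmics}

The \emph{length} of an input is its number of symbols, parentheses and commas
included. As in \cite[\S6.2]{GB}, a name counts as one symbol.
The symbols of an input of length $n$ are coded by numbers of $O(\log n)$ bits.

A RAM has a finite deterministic program, finitely many registers, and a memory
addressed by nonnegative integers and initially zero.
It reads its input, one number at a time, from a one-way tape; the first number
tells how many follow. The other instructions are loads, stores, jumps, and the
usual arithmetic, shift and bitwise operations. All have unit cost.
We need only that, on $b$-bit numbers, the operations have Boolean circuits of
size $O(b^2)$, constructible in time polynomial in $b$.

The \emph{running time} $t(n)$ of an algorithm is its worst-case time on inputs of
length at most $n$. On such inputs it may use only numbers of $O(\log(n+t(n)))$
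bits. Logarithms are binary unless a base is shown.

\section{Locality}\label{s:local}

The locality theorem of \cite[\S6]{GB} is proved by rearranging derivations.
We use a semantic argument, in the spirit of \cite[\S7]{GB}, that covers
\QA\ too. In this section and the next, the logic is QPL or \QA.

Let $P$ be a finite nonempty set of constants.
A \emph{$P$-sentence} is a sentence whose constants are in $P$.
The \emph{components} of $A\land B$, $A\lor B$ and $A\to B$ are $A$ and $B$.
The components of $\forall xA(x)$ and $\exists xA(x)$ are the sentences $A(p)$
with $p\in P$.

\begin{definition}
The \emph{local rules} of a $P$-sentence $X$ are as follows.
\begin{itemize}
\item $X=\top$: infer $X$. Other atomic sentences have no local rules.
\item $X=A\land B$: from $A,B$ infer $X$; from $X$ infer $A$ and $B$.
\item $X=A\lor B$: from either component infer $X$; if $A=B$, from $X$ infer $A$.
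\item $X=A\to B$: from $B$ infer $X$; from $A,X$ infer $B$; if $A=B$, infer $X$.
\item $X=\forall xA$: from $X$ infer every component; if the quantification is
vacuous or the logic is \QA, from all the components together infer $X$.
\item $X=\exists xA$: from any component infer $X$; if the quantification is
vacuous, from $X$ infer $A$. \qef
\end{itemize}
\end{definition}

A \emph{valuation} is a set of $P$-sentences that omits $\bot$ and is closed under
the local rules of all $P$-sentences.

\begin{lemma}\label{l:sound}
If a valuation $V$ includes $\Hy$, and $\Hy$ entails a $P$-sentence $Q$, then $Q\in V$.
\end{lemma}

\begin{proof}
Let $\theta$ range over maps from constants and variables to $P$, and let
$X\theta$ be the result of applying $\theta$ to the parameters of $X$.
We show by induction on a derivation that, for every $\theta$ that takes the
hypotheses into $V$, the image of the conclusion is in $V$.
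Choosing $\theta$ to fix $P$ then proves the lemma.

The rule $\bot\bs A$ cannot be the last step, because $\bot\notin V$.
Every other axiom or rule of QPL is taken by $\theta$ to a local rule.
Suppose that the last step is $A(t)\bs\forall xA(x)$ by the full rule $\forall$I.
For $p\in P$, let $\theta_p$ send $t$ to $p$ and otherwise agree with $\theta$.
The hypotheses have the same images under $\theta_p$ as under $\theta$, so
$A(t)\theta_p\in V$ for all $p$. These are the components of
$(\forall xA(x))\theta$, which is therefore in $V$.
\end{proof}

\begin{lemma}\label{l:extend}
Let $C$ be a set of $P$-sentences closed under taking components.
If $D\subseteq C$ omits $\bot$ and is closed under the local rules of the members
of $C$, then $D=V\cap C$ for some valuation $V$.
\end{lemma}

\begin{proof}
Decide the members of $C$ according to $D$. Decide the other $P$-sentences by
induction on the number of connectives and quantifiers.
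Of the atomic ones, only $\top$ goes into $V$.
A compound one is evaluated classically from its components, a quantifier being
read as their conjunction or disjunction.
The local rules of a sentence outside $C$ hold because they are classically valid.
Those of a sentence in $C$ involve only members of $C$.
\end{proof}

Now let $S$ be a finite set of sentences of width $w$.
Let $P$ consist of the constants of $S$ and $w+1$ new constants.
The \emph{closure} $\bar S$ is the least superset of $S$ closed under taking
components. Each of its members comes from a literal subformula of $S$ by
substituting members of $P$ for the free variables.

\begin{theorem}[Locality]\label{t:local}
Let $\Hy\cup\{Q\}\subseteq S$. Let $D$ be the least superset of $\Hy$ closed under
the local rules of the members of $\bar S$.
Then $\Hy\vdash Q$ if and only if $Q\in D$ or $\bot\in D$.
\end{theorem}

\begin{proof}
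For the if direction, we check that $\Hy$ entails every member of $D$.
Every local rule is an axiom or rule of QPL, except the inference of a nonvacuous
$\forall xA(x)$ from its components in \QA.
That sentence contains at most $w$ of the new constants.
So some new constant $c$ occurs neither in it nor in $\Hy$, and $\forall$I applies
to the component $A(c)$.

If $D$ omits $Q$ and $\bot$, then $\Hy\nvdash Q$ by Lemmas~\ref{l:extend}
and~\ref{l:sound}.
\end{proof}

\section{Upper bounds}\label{s:upper}

The local rules are propositional Horn clauses whose letters are the members of
$\bar S$. The task is to recognize equal members without writing them out.

\begin{lemma}\label{l:alg}
Multi-entailment for inputs of length $n$ and width $w$, with $p$ constants, is
decidable in time $O\big((w+1)^2\,n\,(p+w+2)^w\big)$.
\end{lemma}

\begin{proof}
Let $S$ consist of the hypotheses and queries, so that $|P|=p+w+1$.
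Renumber the symbols consecutively by radix sort.
Parse $S$ into a forest of $O(n)$ nodes with at most two operands each, reading
an atom $R(t_1,\dots,t_j)$ as the iterated application $(\cdots(Rt_1)\cdots)t_j$.
Compute, from the leaves, the list of free variables of each node.
Every list has at most $w$ entries.

An \emph{instance} is a pair $(u,\theta)$, where $u$ is a node and $\theta$ maps
the free variables of $u$ to $P\cup\{*\}$. It denotes the expression at $u$ with
$\theta(x)$ substituted for each free $x$ such that $\theta(x)\ne*$.
The number $I$ of instances is $O(n(p+w+2)^w)$, and we keep them in an array.
The operands of an instance are again instances: restrict $\theta$ and, below a
quantifier, give the bound variable the value $*$.
Their positions in the array take time $O((w+1)^2)$ to find.

Next we number the instances so that two get the same number exactly when they
denote the same expression. This is the common subexpression problem
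\cite{DST,CP}. Proceed by height in the parse forest; equal expressions have equal
height. An expression is determined by a triple consisting of its top label and
the numbers of its operands. The triples of one height are grouped by three rounds
of bucketing. We reuse one array of $O(I)$ buckets and visit only the nonempty
ones, so all heights together take time $O(I)$.

Now search from the roots along components, visiting each instance at most once,
and list the local rules of the sentences found. The numbering settles the tests $A=B$.
An instance has local rules of constant total size unless it is a nonvacuous
quantification. In that case the size is $O(|P|)$, but the node has at most $w-1$
free variables. So the list has size $O(n(p+w+2)^w)$.
The least set closed under a list of Horn clauses is computable in linear time
\cite{DG}. Theorem~\ref{t:local} then answers all the queries.
\end{proof}

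\begin{theorem}\label{t:upper}
In QPL and in \QA, multi-entailment is decidable in time $O(n^{n/4+3})$.
For every fixed $k\ge0$, it is decidable in time $O(n^{k+1})$ on inputs of width
at most $k$, and in particular on inputs with at most $k$ quantifiers.
\end{theorem}

\begin{proof}
The second claim is immediate from the lemma. For the first, assume $w\ge1$.
Each of $w$ variables accounts for four symbols: two in its quantifier, an
occurrence in an atom, and the comma or parenthesis after that occurrence.
Each constant accounts for two. Thus $4w+2p\le n$, so that $w\le n/4$ and
$p+w+2\le n$.
\end{proof}

\begin{remark}\label{r:free}
In \cite{GB} the input may have free variables. For QPL the theorem covers that
case, with width counting only the variables bound in the input.
Put the free variables into $P$, and count $A(p)$ as a component only if $p$ is
substitutable. The proofs of \S\ref{s:local} go through with a single $\theta$,
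which fixes $P$ and sends all other parameters to one constant.
In the algorithm, relabel the free occurrences as constants and omit the clashing
substitutions. These are found in advance: each quantifier node on $y$ forbids $y$
at the at most $w$ quantifiers that bind the free variables of that node. \qef
\end{remark}

\section{Random access by Horn clauses}\label{s:sim}

A \emph{Horn clause} is a formula $A_1\to(\cdots\to(A_j\to B)\cdots)$ with
$j\ge0$ and atomic $A_i,B$. A \emph{Horn sentence} is the universal closure of a
conjunction of Horn clauses. Given Horn sentences with at least one constant,
\emph{forward chaining} instantiates their clauses with their constants and
repeatedly adds the conclusion of an instance whose premises have been obtained.

In this section and the next, $\Lg$ is any sublogic of classical logic that admits
$\land$E, $\to$E and $\forall$E. Both QPL and \QA\ qualify.
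The following is a variant of the conservative extension lemma of \cite[\S9]{GB}.

\begin{lemma}\label{l:horn}
Such a set of Horn sentences entails $\bot$ in $\Lg$ if and only if forward
chaining produces $\bot$.
\end{lemma}

\begin{proof}
Forward chaining uses only the three rules. If it does not produce $\bot$, then
the atoms that it produces form a classical model of the sentences.
\end{proof}

We pass from a RAM to a process that reads nothing twice, from the process to a
network, and from the network to a Horn sentence.

\subsection{Reading once}

Fix a RAM program $M$. Let $u=(u_0,\dots,u_{\ell-1})$ be an input and let
$\ell\le T\le2^b$. Call $(T,b)$ \emph{adequate} if $M$ halts on $u$ within $T$
steps using only numbers below $2^b$.
Let $N$ be the least power of two greater than $(b+2)T$, and let $2^d=4N$.
Thus $d=O(b)$.

A \emph{process} has states of $O(b)$ bits and a transition function $F$.
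The state $s_t$ at time $t$ records $t$. Unless it is final, it names an address
$a_t$, and then $s_{t+1}=F(s_t,v_t)$, where the \emph{answer} $v_t$ is
\[
v_t=\begin{cases}
s_{a_t}&\text{if }a_t\le t,\\
u_j&\text{if }a_t=N+j\text{ with }j<\ell,\\
0&\text{if }a_t=2N+t.
\end{cases}
\]
No other addresses are allowed. Some final states are accepting.

\begin{lemma}\label{l:once}
From $M,T,b$ one can construct, in time polynomial in $b$, a process given by
circuits of size $O(b^2)$ with the following property.
If $(T,b)$ is adequate, the process reaches a final state $s_\tau$ with $\tau<N$,
the addresses $a_0,\dots,a_{\tau-1}$ are distinct, and $s_\tau$ is accepting
exactly when $M$ accepts $u$.
\end{lemma}

\begin{proof}
The state holds the registers and program counter of $M$ and the position on the
input tape. An input instruction requests the next address $N+j$.
A step that needs no data requests the dummy address $2N+t$.

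The memory of $M$ is a binary tree of depth $b$. A leaf holds a number, and an
inner node holds two pointers. Every state has a field that can hold one node.
A pointer $t\ge1$ refers to the node in $s_t$. The pointer $0$ stands for a subtree
of zeros. The current state keeps a pointer to the root, initially $0$.

Suppose that a load or store at location $x$ begins at time $t$.
For $j=0,\dots,b$, at time $t+j$ the process requests the node of depth $j$ on the
path to $x$. If the pointer to that node is $0$, it requests the dummy address
instead, and reads the answer as a node of zeros.
It puts a revised copy of the node into $s_{t+j+1}$.
For $j<b$, the revision replaces the pointer toward $x$ with $t+j+2$, and the old
pointer is kept for the next request.
For $j=b$, a load leaves the number as it is and a store replaces it.
The root pointer becomes $t+1$.

By induction, between accesses the nodes of the current tree lie in distinct
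states that already exist, and none of these states has been requested.
Indeed, an access removes from the tree exactly the nodes that it requests, and
adds nodes in new states. So no address is requested twice.
An instruction takes at most $b+2$ steps, whence $\tau<N$.
A step consists of a bounded number of operations on numbers of $O(b)$ bits.
\end{proof}

\subsection{Routing}

A \emph{site} is a string of $d$ bits, identified with a number below $2^d$, the
leftmost bit being the most significant. For a bit $\beta$, put
$\sigma_\beta(z)=\beta2^{d-1}+\lfloor z/2\rfloor$.
The \emph{path} from $y$ to $y'$ consists of the sites
\[
[y,y']_j=(y'\bmod2^j)\,2^{d-j}+\lfloor y/2^j\rfloor,\qquad 0\le j\le d.
\]
It starts at $y$ and ends at $y'$. We have $[y,y']_{j+1}=\sigma_\beta([y,y']_j)$,
where $\beta$ is the bit of weight $2^j$ in $y'$.

Let $a_0,\dots,a_{\tau-1}$ be distinct sites. Request $t$ will travel from site $t$
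to site $a_t$ in $d$ stages. Write $\pi_i(a)$ for $a$ with all but its first $i$
bits set to zero, and $e_i(a)$ for bit number $i+1$ from the left.
Requests with the same $\pi_i(a_t)$ form an \emph{$i$-group}. Put
\[
y^i_t=\pi_i(a_t)+\big|\{t'<t:\ \pi_i(a_{t'})=\pi_i(a_t)\}\big|,\qquad 0\le i\le d.
\]
An $i$-group has at most $2^{d-i}$ members. Hence $\pi_i(y^i_t)=\pi_i(a_t)$, and
the map $t\mapsto y^i_t$ is injective. Also $y^0_t=t$ and $y^d_t=a_t$.

Let $i<d$, and let $c$ count the earlier requests $t'$ in the $i$-group of $t$ that
have $e_i(a_{t'})=1$. Then
\begin{equation}\label{e:next}
y^{i+1}_t=\pi_{i+1}(a_t)+\begin{cases}
c&\text{if }e_i(a_t)=1,\\
y^i_t-\pi_i(a_t)-c&\text{otherwise.}
\end{cases}
\end{equation}
The next lemma is the classical packing argument for butterfly networks; see \cite{Lei}.

\begin{lemma}\label{l:pack}
If $t'<t$ and $e_i(a_{t'})=e_i(a_t)$, then
$[y^i_{t'},y^{i+1}_{t'}]_j\ne[y^i_t,y^{i+1}_t]_j$ for all $j$.
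\end{lemma}

\begin{proof}
Suppose that equality holds. Then the two starting sites agree in their first
$d-j$ bits, and the two end sites agree in their last $j$ bits.
Both ends of a path carry the first $i$ bits of its address.
So $a_{t'}$ and $a_t$ agree in their first $i$ bits, and by assumption in the next
bit too. The $(i+1)$-group of $t$ contains $t'$ and is part of the $i$-group of $t$.
Therefore
\[
0<y^{i+1}_t-y^{i+1}_{t'}\le y^i_t-y^i_{t'}<2^j.
\]
But $2^j$ divides $y^{i+1}_t-y^{i+1}_{t'}$, a contradiction.
\end{proof}

\subsection{Networks}

\begin{definition}
A \emph{network} of dimension $d$ has finitely many registers, each of a fixed
positive length. A \emph{statement} $X(z)=v$ says that register $X$ holds $v$ at
site $z$. The network derives statements from some initial ones by rules of two
kinds. Every rule applies at all sites.
\begin{itemize}
\item A \emph{computing rule} infers $Z(z)=f(v,v')$ from $X(z)=v$ and $Y(z)=v'$,
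if $f(v,v')$ is defined. Here $X$ may be $Y$. The partial function $f$ is given by
a Boolean circuit with an extra output that tells whether it is defined.
\item A \emph{transport rule} infers $Y(z')=v$ from $X(z)=v$ whenever $z,z'$ stand
in a specified one of the relations $z'=\sigma_\beta(z)$, $z=\sigma_\beta(z')$, $z'=z+1$.
\end{itemize}
The \emph{size} of the network is the number of gates and register bits, summed
over its rules. The network is \emph{consistent} if it derives at most one value
for each register at each site. It \emph{accepts} if it derives $\reg{Acc}(z)=1$
for some $z$, where $\reg{Acc}$ is a designated one-bit register. \qef
\end{definition}

\begin{lemma}\label{l:net}
From $M,T,b$ one can construct, in time polynomial in $b$, the rules of a network
of dimension $d$ and size $O(b^3)$ with the following property.
Take as initial statements $\reg{State}(0)=s_0$ and $\reg{Rec}(N+j)=u_j$ for $j<\ell$.
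If $(T,b)$ is adequate, the network is consistent, and it accepts exactly when
$M$ accepts $u$.
\end{lemma}

\begin{proof}
We use the process of Lemma~\ref{l:once}. In the rules below, $0\le i,j<d$ and
$e\in\{0,1\}$. Values are padded with zeros as needed.
\begin{enumerate}
\item From $\reg{State}(z)=s$ infer $\reg{Rec}(z)=s$. If $s$ is accepting, infer
$\reg{Acc}(z)=1$. If $s$ is not final and has address $a$ and time $t$, infer
$\reg{Req}_0(z)=(a,t)$.
\item From $\reg{Req}_i(z)=(a,y)$, where $2^{d-i}$ divides $y$, infer $\reg{Cnt}_i(z)=0$.
\item From $\reg{Req}_i(z)=(a,y)$ and $\reg{Cnt}_i(z)=c$, where $e_i(a)=e$, infer
$\reg{Out}_{i,e,0}(z)=(a,y')$. Here $y'$ is computed from $a,y,c$ by \eqref{e:next}.
Unless $2^{d-i}$ divides $y+1$, infer also $\reg{Cnt}_i(z+1)=c+e$.
\item From $\reg{Out}_{i,e,j}(z)=(a,y')$ infer
$\reg{Out}_{i,e,j+1}(\sigma_\beta(z))=(a,y')$, where $\beta$ is the bit of weight
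$2^j$ in $y'$. From $\reg{Out}_{i,e,d}(z)=v$ infer $\reg{Req}_{i+1}(z)=v$.
\item From $\reg{Req}_d(z)=(a,y)$ and $\reg{Rec}(z)=v$ infer $\reg{Ans}_d(z)=v$.
From $\reg{Req}_d(z)=(a,y)$ with $a\ge2N$ infer $\reg{Ans}_d(z)=0$.
\item From $\reg{Out}_{i,e,d}(z)=(a,y')$ and $\reg{Ans}_{i+1}(z)=v$ infer
$\reg{Back}_{i,e,d}(z)=v$.
From $\reg{Out}_{i,e,j}(z)=(a,y')$ and $\reg{Back}_{i,e,j+1}(\sigma_\beta(z))=v$,
with $\beta$ as in (4), infer $\reg{Back}_{i,e,j}(z)=v$.
From $\reg{Back}_{i,e,0}(z)=v$ infer $\reg{Ans}_i(z)=v$.
\item From $\reg{State}(z)=s$ and $\reg{Ans}_0(z)=v$ infer $\reg{State}(z+1)=F(s,v)$.
\end{enumerate}
A rule that involves $\beta$ is written once for each value of $\beta$.
A rule that involves two sites is split into a computing rule and a transport rule
by means of a register used for nothing else. That register holds either a
function of two values at its own site or a copy of one value at a specified
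neighbor, so it cannot spoil consistency.
There are $O(d^2)$ rules of size $O(b)$ and a bounded number of size $O(b^2)$.
The size is thus $O(b^3)$.

Assume that $(T,b)$ is adequate. The following statements are \emph{intended}.
\begin{itemize}
\item The initial statements; $\reg{State}(t)=\reg{Rec}(t)=s_t$ for $t\le\tau$; and
$\reg{Acc}(\tau)=1$ if $s_\tau$ is accepting.
\item For $t<\tau$ and $i\le d$: $\reg{Req}_i(y^i_t)=(a_t,y^i_t)$ and $\reg{Ans}_i(y^i_t)=v_t$.
\item For $t<\tau$, $i<d$ and $j\le d$, with $e=e_i(a_t)$ and $z=[y^i_t,y^{i+1}_t]_j$:
$\reg{Out}_{i,e,j}(z)=(a_t,y^{i+1}_t)$ and $\reg{Back}_{i,e,j}(z)=v_t$.
\item For $i<d$ and every $z$: $\reg{Cnt}_i(z)$ is the number of $t<\tau$ with
$\pi_i(z)\le y^i_t<z$ and $e_i(a_t)=1$.
\end{itemize}
By the injectivity of $t\mapsto y^i_t$ and by Lemma~\ref{l:pack}, these statements
give each register at most one value at each site.
They are closed under the rules. For (2) and (3), note that an $i$-group occupies
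consecutive sites, in order of time, starting at a multiple of $2^{d-i}$; so
$\reg{Cnt}_i(y^i_t)$ is the number $c$ of \eqref{e:next}.
For (4) and (6), the premise on $\reg{Out}$ identifies a single request $t$, and
the other sites mentioned lie on its path.
Rules (1), (5) and (7) restate the definition of the process.
Hence only intended statements are derived. The network is consistent, and it
accepts only if $M$ does.

Conversely, we show by induction on $t<\tau$ that the network derives the intended
statements of request $t$, including each $\reg{Cnt}_i(y^i_t)$, and then
$\reg{State}(t+1)=s_{t+1}$. We have $\reg{State}(t)=s_t$, so (1) issues the request.
At stage $i$, its counter is supplied by (2) if $t$ is first in its $i$-group.
Otherwise it is supplied by (3), applied to the preceding request of that group.
So (3) and (4) carry the request to $a_t$. There (5) applies: either $a_t\ge2N$, or
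$\reg{Rec}(a_t)$ is initial, or $a_t\le t$ and $\reg{Rec}(a_t)$ is already derivable.
Then (6) carries $v_t$ back to site $t$, and (7) gives the next state.
In the end $\reg{State}(\tau)=s_\tau$ is derived, so the network accepts if $M$ does.
\end{proof}

\subsection{From a network to a sentence}

We shall cut a site into $k+1$ blocks, although we have only $k$ variables.
In every clause, one block will be written out as a constant.
Its variable is then free to hold another block.

\begin{lemma}\label{l:compile}
Fix $k\ge1$. Consider a network of dimension $d$ and size $\kappa$, where
$d\ge k\log\kappa+(k+1)^2$, whose initial statements have values of total length
$L$. One can construct a Horn sentence $H$ with $k$ quantifiers in time, and hence
of length,
\[
O\big((\kappa2^d)^{1/(k+1)}+L\big)
\]
such that, if the network is consistent, it accepts exactly when $H\vdash\bot$ in $\Lg$.
\end{lemma}

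\begin{proof}
\ph{Signals.}
We may assume that all gates are binary and that, in every computing rule, the
definedness output is reached by a path from a bit of each premise.
To arrange the latter, conjoin that output with $x\lor\neg x$ for one bit $x$ of
each premise. To each gate or register bit $h$, assign two \emph{signals} $h^0,h^1$.
Signals are obtained at sites as follows.
\begin{itemize}
\item An initial statement gives the signals of its bits.
\item For a gate $h=h_1\circ h_2$, the signals $h_1^\alpha$ and $h_2^\beta$ give
$h^{\alpha\circ\beta}$ at the same site.
\item The $1$-signal of a definedness output and the $\alpha$-signal of an output
bit give the $\alpha$-signal of the corresponding bit of the target register, at
the same site.
\item A transport rule moves the signals of its register one by one.
\end{itemize}
There are $O(\kappa)$ signals and signal rules.

In a consistent network, the $\alpha$-signal of bit $i$ of $X$ is obtained at $z$
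if and only if a statement $X(z)=v$ is derived in which bit $i$ of $v$ is $\alpha$.
The if direction is an induction on the derivation of the statement.
For the converse, use induction on the derivation of the signal.
Initial statements and transport are immediate.
For a computing rule, the derivation leads back through the gates to signals of
both premise registers. By the induction hypothesis both registers have values
$v,v'$ at $z$, and by consistency all the signals used agree with these values.
So the gate signals used are the true values of the gates on $(v,v')$.
Thus $f(v,v')$ is defined and has the required bit.

\ph{Carries.}
For bits $\gamma,\delta$ and strings $y,y'$ of equal length, define
\begin{align*}
\mathrm{Sh}^{\gamma\delta}(y,y')&\iff \gamma y=y'\delta\quad\text{as strings},\\
\mathrm{Un}^{\gamma\delta}(y,y')&\iff \gamma y'=y\delta\quad\text{as strings},\\
\mathrm{In}^{\gamma\delta}(y,y')&\iff y+\delta=\gamma2^{|y|}+y'\quad\text{as numbers}.
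\end{align*}
The relation $z'=\sigma_\beta(z)$ is the union of $\mathrm{Sh}^{\beta0}$ and
$\mathrm{Sh}^{\beta1}$. Its converse is the union of $\mathrm{Un}^{\beta0}$ and
$\mathrm{Un}^{\beta1}$, and $z'=z+1$ is $\mathrm{In}^{01}$.
So we may assume that each signal is transported along one relation
$\rho^{\gamma\delta}$ at a time, with $\rho\in\{\mathrm{Sh},\mathrm{Un},\mathrm{In}\}$.
Each such relation is a partial function of $y$. For concatenations with
$|y_1|=|y_1'|$, we have
\begin{equation}\label{e:split}
\rho^{\gamma\delta}(y_1y_2,\,y_1'y_2')\iff
\rho^{\gamma\eta}(y_1,y_1')\text{ and }\rho^{\eta\delta}(y_2,y_2')
\text{ for some bit }\eta.
\end{equation}

\ph{Clauses.}
Put $m=\lceil(d+\log\kappa)/(k+1)\rceil$ and $m_0=d-km$.
The assumption on $d$ gives $m_0\ge1$. Both $2^m$ and $\kappa2^{m_0}$ are
$O((\kappa2^d)^{1/(k+1)})$.
Write a site as $z_0z_1\cdots z_k$, where $z_0$ has $m_0$ bits and the other blocks
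have $m$ bits each.

The constants are the $m$-bit strings and the pairs $[g,z_0]$, where $g$ is a signal.
The atom $R([g,z_0],z_1,\dots,z_k)$ will say that $g$ is obtained at that site.
There are auxiliary relation symbols $R_j^{\rho\eta\delta}$ of the same arity, for
$1\le j\le k+1$; we identify $R_{k+1}^{\rho\delta\delta}$ with $R$.
Let $\bar x=(x_1,\dots,x_k)$, and let $\bar x[j{:}y]$ be $\bar x$ with $y$ in place
of $x_j$. The sentence $H$ is $\forall x_1\cdots\forall x_k$ applied to the
conjunction of the following clauses.
\begin{enumerate}
\item[(a)] For a rule by which $g_1,g_2$ give $g$ at the same site, and for every $z_0$:
\[ R([g_1,z_0],\bar x)\to\big(R([g_2,z_0],\bar x)\to R([g,z_0],\bar x)\big). \]
\item[(b)] For a rule that transports $g$ to $g'$ along $\rho^{\gamma\delta}$, and
for all $z_0,z_0',\eta$ with $\rho^{\gamma\eta}(z_0,z_0')$:
\[ R([g,z_0],\bar x)\to R_1^{\rho\eta\delta}([g',z_0'],\bar x). \]
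\item[(c)] For $1\le j\le k$, for all $\rho,\eta,\eta',\delta$, and for all $m$-bit
strings $y,y'$ with $\rho^{\eta\eta'}(y,y')$:
\[ R_j^{\rho\eta\delta}(x_j,\bar x[j{:}y])\to
   R_{j+1}^{\rho\eta'\delta}(x_j,\bar x[j{:}y']). \]
\item[(d)] The atoms of the initial signals and, for every $z_0$, the clause
$R([\reg{Acc}^1,z_0],\bar x)\to\bot$.
\end{enumerate}
In (c), the variable $x_j$ holds the pair $[g',z_0']$, so one family of clauses
serves all signals. There are $O(\kappa2^{m_0}+2^m+L)$ clauses.
Each has bounded length and is written down in constant time.

Every variable in a conclusion occupies the same position in a premise.
Hence forward chaining produces only atoms with a pair in the first position and
$m$-bit strings in the others.
Starting from the atom of $g$ at $z$, a clause (b) and then $k$ clauses (c) rewrite
the blocks from left to right, passing the carry $\eta$ along.
The symbol $R$ is reached again only if the last carry is $\delta$.
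By \eqref{e:split}, this yields exactly the atoms of $g'$ at the sites $z'$ with
$\rho^{\gamma\delta}(z,z')$. Auxiliary atoms arise in no other way.
So the $R$-atoms produced are exactly those of the signals obtained, and $\bot$ is
produced exactly when $\reg{Acc}^1$ is obtained somewhere. Apply Lemma~\ref{l:horn}.
\end{proof}

\begin{proposition}\label{p:red}
Fix $k\ge1$. One algorithm, given a program $M$, numbers $T,b$ and an input $u$ of
$\ell\le T$ numbers, constructs a Horn sentence $H$ with $k$ quantifiers such that
the following hold. Suppose that $M$ is fixed, $\log T\le b=O(\log T)$, and $T$ is
sufficiently large.
\begin{enumerate}
\item The length of $H$ and the time of the construction are
$O\big((T\log^4T)^{1/(k+1)}+\ell\log T\big)$.
\item If $(T,b)$ is adequate, then $H\vdash\bot$ in $\Lg$ exactly when $M$ accepts $u$.
\end{enumerate}
The numbers used by the construction are bounded by a fixed polynomial in its
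time and its input numbers.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l:compile} to the network of Lemma~\ref{l:net}.
Here $\kappa=O(\log^3T)$, $T\le2^d=O(T\log T)$, and $L=O(\ell\log T)$.
The assumption on $d$ holds for large $T$.
Apart from the input, the construction handles only indices of gates, signals,
sites and output symbols.
\end{proof}

\section{Lower bounds}\label{s:lower}

\begin{theorem}\label{t:lower}
Let $k\ge1$, and let $\Lg$ be a sublogic of classical logic that admits $\land$E,
$\to$E and $\forall$E. Every deterministic RAM algorithm that decides whether a
Horn sentence with $k$ quantifiers entails $\bot$ in $\Lg$ has running time
$\Omega(n^{k+1}/\log^4n)$.
\end{theorem}

\begin{proof}
Let Alg be such an algorithm, with running time $t(n)$.
Define a program Diag whose input $u$ lists a program $M$ and numbers $T,b$.
It constructs the sentence $H$ of Proposition~\ref{p:red} for $M,T,b,u$, runs Alg
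on it, and accepts exactly when Alg reports that $H\nvdash\bot$.

Run Diag on the input that lists Diag, $T$ and $b=\lambda\lceil\log T\rceil$,
where the integer $\lambda\ge1$ is chosen below. This input has a fixed number of
entries. So there is a constant $K\ge1$ such that, for large $T$, the sentence $H$
has length at most
\[ n_T=\big\lfloor K(T\log^4T)^{1/(k+1)}\big\rfloor, \]
and Diag halts within $K(n_T+t(n_T))$ steps.
Since $k\ge1$, we have $Kn_T\le T/2$ for large $T$.

Suppose that $T$ is large and $t(n_T)\le T/(2K)$. Then Diag halts within $T$ steps.
The construction time, the input numbers, $n_T$ and $t(n_T)$ are all at most $T$.
So Diag uses only numbers below a power of $T$ whose exponent depends on Alg and
on the construction, but not on $\lambda$. Choose $\lambda$ to be at least that
exponent. Then $(T,b)$ is adequate, and Diag accepts exactly when $H\vdash\bot$.
This contradicts its definition.

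Thus $t(n_T)>T/(2K)$ for all large $T$. Given a large $n$, take
$T=\lfloor\varepsilon n^{k+1}/\log^4n\rfloor$, where $\varepsilon\le1$ is a positive
constant with $K^{k+1}(k+1)^4\varepsilon\le1$. Then $n_T\le n$, so $t(n)>T/(2K)$.
\end{proof}

\begin{corollary}\label{c:complete}
Let $k\ge1$. In QPL and in \QA, entailment with at most $k$ quantifiers is complete
for deterministic RAM time $n^{k+1}(\log n)^{O(1)}$ under many-one reductions that
run in time $n(\log n)^{O(1)}$.
\end{corollary}

\begin{proof}
Membership is Theorem~\ref{t:upper}. For hardness, apply Proposition~\ref{p:red}
with $T=\ell^{k+1}(\log\ell)^{O(1)}$ and a suitable $b=O(\log\ell)$.
\end{proof}

\begin{remark}
For QPL and \QA, the bound $\Omega(n^{k+1}/\log^4n)$ for $k$ quantifiers holds even
if the only relation symbol is a unary $U$. Replace each atom $R'(t_0,\dots,t_k)$
of $H$ with its \emph{code}
\[ U(c_{R'})\lor\big(U(t_0)\lor(\cdots\lor U(t_k))\big), \]
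where $c_{R'}$ is a new constant. A derivation of $\bot$ by forward chaining
survives the replacement. Suppose that forward chaining does not produce $\bot$.
Declare true the codes of the atoms that it produces, and evaluate all other
sentences classically from their components, with $U$ empty.
This is a valuation, because the two disjuncts of a code differ.
The other codes are false, since no code is a proper part of another.
So the modified $H$ is true, and by Lemma~\ref{l:sound} it does not entail $\bot$. \qef
\end{remark}

With no bound on the quantifiers, a cruder simulation suffices.

\begin{theorem}\label{t:nn}
There is $\varepsilon>0$ such that, for $\Lg$ as in Theorem~\ref{t:lower}, no
deterministic RAM algorithm decides entailment in $\Lg$ in time $O(n^{\varepsilon n})$.
\end{theorem}

\begin{proof}
A Turing machine simulates RAM time $O(2^\ell)$, on inputs of length $\ell$, in
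time $O(2^{3\ell})$. By the time hierarchy theorem, some language $W$ in Turing time
$2^{O(\ell)}$ is therefore not decidable in RAM time $O(2^\ell)$.
Since deterministic time $2^{O(\ell)}$ equals alternating linear space \cite{CKS},
$W$ is accepted by an alternating machine with one tape of $O(\ell)$ cells, which
the head never leaves. We may assume that a universal state just branches into
two states, without writing or moving. Let $\Gamma$ be the tape alphabet.

Cut the tape into $r=O(\ell/\log\ell)$ blocks of
$m=\lfloor\frac12\log_{|\Gamma|}\ell\rfloor$ cells.
The constants are the at most $\sqrt\ell$ possible contents of a block, and the
\emph{heads}, which consist of a state and a position within a block.
A configuration is represented by an atom $R(h,z_1,\dots,z_r)$ that lists the head
and then the blocks in cyclic order, starting with the scanned one.

As hypotheses take the atoms $\mathit{Yes}(h)$ for accepting heads, the atoms
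$\mathit{And}(h,h',h'')$ for universal branchings, and the atoms
$\mathit{Step}_i(h,z,h',z')$ for existential moves.
Here $z,z'$ are the old and new contents of the scanned block, and
$i\in\{-1,0,1\}$ is the change in the number of the scanned block.
There are $O(m\sqrt\ell)$ such atoms. Add the universal closures of
\begin{align*}
&\mathit{Yes}(h)\to R(h,\bar x),\\
&\mathit{And}(h,h',h'')\to\big(R(h',\bar x)\to(R(h'',\bar x)\to R(h,\bar x))\big),\\
&\mathit{Step}_{0}(h,x_1,h',y)\to\big(R(h',y,x_2,\dots,x_r)\to R(h,\bar x)\big),\\
&\mathit{Step}_{1}(h,x_1,h',y)\to\big(R(h',x_2,\dots,x_r,y)\to R(h,\bar x)\big),\\
&\mathit{Step}_{-1}(h,x_1,h',y)\to\big(R(h',x_r,y,x_2,\dots,x_{r-1})\to R(h,\bar x)\big),
\end{align*}
where now $h,h',h''$ are variables and $\bar x=(x_1,\dots,x_r)$.
Finally add $A\to\bot$, where $A$ represents the initial configuration.

For the configurations reachable from the initial one, these clauses are the
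inductive definition of acceptance. By Lemma~\ref{l:horn}, the hypotheses entail
$\bot$ exactly when the input is in $W$. They are constructed in polynomial time
and have length $n=O(\ell/\log\ell)$. Thus $n^{\varepsilon n}\le2^\ell$ for a small
enough $\varepsilon$ and all large $\ell$, and the theorem follows.
\end{proof}

\ph{Discussion.}
Theorems~\ref{t:upper} and~\ref{t:lower} leave a gap of $\log^4n$, and we have not
determined the best $\varepsilon$ in Theorem~\ref{t:nn}.
The lower bounds use diagonalization and say nothing about randomized algorithms.
If names must be spelled in a finite alphabet, the hard instances grow by a factor
$O(\log n)$. The exponent for $k$ quantifiers is then still $k+1$, with a larger
power of the logarithm in the lower bound, while Theorem~\ref{t:nn} excludes time
$O(2^{\varepsilon n})$ instead. \qef

\appendix
\section{Undoing Flatting}\label{a:all}

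For a subset $X$ of $\{{\to}\mathrm I,\lor\mathrm E,\forall\mathrm I,\exists\mathrm E\}$,
let QPL$[X]$ be QPL extended with the full natural-deduction rules in $X$.
Hardness for the quantifier-free cases below goes back to \cite{BeG,GN,Sta}.

\begin{theorem}\label{t:all}
The entailment problem for sentences in QPL$[X]$ is classified as follows.
In the first three rows, it is complete for the class shown, and $k\ge0$ is any
fixed number.
\begin{center}
\begin{tabular}{lll}
$X$&unrestricted&at most $k$ quantifiers\\\hline
$\emptyset$ or $\{\forall\mathrm I\}$&EXPTime&PTime\\
$\{\lor\mathrm E\}$&coNEXPTime&coNP\\
$\{{\to}\mathrm I\}$ or $\{{\to}\mathrm I,\lor\mathrm E\}$&EXPSpace&PSpace\\
the other eleven sets&undecidable&undecidable for $k\ge9$
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
For the first row, the upper bounds are Theorem~\ref{t:upper}.
The hardness results are proved in \cite[\S9]{GB} for every sublogic of classical
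logic that admits $\to$E and $\forall$E.

For the next two rows, let $S=\Hy\cup\{Q\}$, let $P$ and $\bar S$ be as in
\S\ref{s:local}, and use the local rules of QPL.
The closure has exponential size, and polynomial size for fixed $k$.
No rule of these logics needs a fresh parameter. Replacing all free variables and
all constants outside $P$ with one member of $P$, we may therefore assume that
derivations consist of $P$-sentences.

\smallskip\noindent
Case $X=\{\lor\mathrm E\}$.
Call a set \emph{prime} if it contains a disjunct of each of its disjunctions.
We claim that $\Hy\nvdash Q$ exactly when some prime $D\subseteq\bar S$ includes
$\Hy$, omits $Q$ and $\bot$, and is closed under the local rules of the members of
$\bar S$. If $\Hy\nvdash Q$, take $D$ maximal among the subsets of $\bar S$ that
include $\Hy$ and do not entail $Q$. It contains all its consequences in $\bar S$,
and it is prime by $\lor$E. Conversely, given $D$, the valuation constructed in
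Lemma~\ref{l:extend} is prime. By induction on derivations, a prime valuation that
contains the open hypotheses contains the conclusion.
Guessing $D$ gives the upper bounds.

For hardness, write an arbitrary classical clause as
$A_1\to(\cdots\to(A_i\to B_1\lor\dots\lor B_j)\cdots)$, the empty disjunction being
$\bot$. If $\Hy$ consists of universal closures of such clauses and
$\Hy\nvdash\bot$, then the atoms of $D$ form a classical model of $\Hy$.
So $\Hy\vdash\bot$ exactly when $\Hy$ is unsatisfiable.
Satisfiability of function-free clause sets is NEXPTime complete \cite{Lewis}, and
NP complete without variables.

\smallskip\noindent
Case $X=\{{\to}\mathrm I\}$ or $\{{\to}\mathrm I,\lor\mathrm E\}$.
Call a member of $\bar S$ \emph{opaque} if it begins with a quantifier, or if it is
a disjunction and $\lor\mathrm E\notin X$.
Translate each $P$-sentence $A$ into a propositional formula $A^*$.
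Opaque sentences, and atoms other than $\top,\bot$, become distinct propositional
letters. Otherwise the translation commutes with the connectives, and turns a
quantifier into the conjunction or disjunction of the translated components.
Let $\Theta$ consist of the translated local rules of the opaque sentences, written
as implications.

Then $\Hy\vdash Q$ exactly when $\Hy^*,\Theta$ entail $Q^*$ in intuitionistic
propositional logic. Indeed, each step of a QPL$[X]$ derivation translates into an
intuitionistic inference or an application of a member of $\Theta$.
Conversely, take a normal intuitionistic derivation. If $\lor\mathrm E\notin X$,
then $\lor$ does not occur in $\Hy^*,\Theta,Q^*$, and so the derivation does not use
it. Replace the letters with the sentences they stand for.
The members of $\Theta$ become provable by $\to$I, and we get a QPL$[X]$ derivation.
Intuitionistic propositional logic is in PSpace \cite{Sta}, which gives the upper bounds.

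Provability of implicational formulas is PSpace hard \cite{Sta}.
Schubert, Urzyczyn and Zdanowski \cite{SUZ} proved that intuitionistic provability
is EXPSpace complete for formulas built with $\to$ and $\forall$ in which all
quantifiers occur negatively. Read the free variables of such a formula as constants.
In a long normal proof, every goal again has only negative quantifiers, and so none
is universally quantified. The proof thus uses only $\to$I, $\to$E and $\forall$E.
It matches assumptions against goals only at atoms, so it needs no renaming of
bound variables. Hence QPL$[X]$ agrees with intuitionistic logic on these formulas,
and both hardness results carry over.

\smallskip\noindent
Case $\exists\mathrm E\in X$.
By \cite[Theorem~C.3]{GB}, every sublogic of classical logic that admits $\land$E,
$\to$E, $\forall$E, $\exists$I and $\exists$E is undecidable.
The instances in that proof have seven quantifiers.

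\smallskip\noindent
Case $X$ contains $\forall$I and one of $\to$I, $\lor$E.
The same proof assigns to a two-register machine $M$ a sentence $\psi_M$, namely
the last two conjuncts of the sentence $\varphi_M$ there.
It has three quantifiers, the single constant $0$, and binary relation symbols that
include $S$ and $K_1$. It has the following properties.
\begin{itemize}
\item If $M$ does not halt, then $\psi_M$ has a model on the nonnegative integers
in which $S$ is the successor relation and $K_1$ is empty.
\item If $M$ halts then, for some $T$, an atom $K_1(i,j)$ follows from $\psi_M$ and
$S(0,1),\dots,S(T-1,T)$ by $\land$E, $\to$E and $\forall$E.
\end{itemize}
Let $\Hy$ consist of $\psi_M$, $\forall x\forall y(K_1(x,y)\to\bot)$, and
\[ \forall x\big((\forall y(S(x,y)\to\bot))\to\bot\big) \]
if ${\to}\mathrm I\in X$. Otherwise replace the displayed sentence with
\[ \forall x\forall y\big(S(x,y)\lor S'(x,y)\big)\quad\text{and}\quad
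   \forall x\big((\forall yS'(x,y))\to\bot\big). \]
There are at most nine quantifiers. If $M$ does not halt, $\Hy$ is classically
satisfiable, with $S'$ the complement of $S$. So $\Hy\nvdash\bot$.

If $M$ halts, then $\Hy$ and $S(0,1),\dots,S(T-1,T)$ entail $\bot$.
Discharge these atoms from last to first. When $S(a,c)$ is the last one left, $c$
occurs in no other hypothesis. With $\to$I we obtain $S(a,c)\to\bot$.
With $\lor$E, applied to $S(a,c)\lor S'(a,c)$, we obtain $S'(a,c)$, using
$\bot\bs S'(a,c)$ in the first case. Either way, $\forall$I on $c$ followed by
$\to$E yields $\bot$ without $S(a,c)$. Thus $\Hy\vdash\bot$ exactly when $M$ halts,
which is undecidable.
\end{proof}

\end{document}
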